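\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\low}[1]{\underline{#1}}
\newcommand{\up}[1]{\overline{#1}}
\newcommand{\CM}{C^{\mathrm{M}}}
\newcommand{\CMM}{C^{\mathrm{MM}}}
\newcommand{\CR}{C^{\mathrm{RMM}}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bG}{\mathbf{G}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Imprecise shock model copulas via nested rectangles]{Multivariate imprecise shock model copulas via nested rectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

\noindent{\small Dol\v{z}an, Kokol Bukov\v{s}ek, Omladi\v{c} and \v{S}kulj described the Marshall's, maxmin and reflected maxmin (RMM) copulas of a model with independent shocks, where the idiosyncratic shocks are given by $p$-boxes and the common shock is precise. We give one short, self-contained proof of their theorems for all three families, assuming only finite additivity, as they do. It rests on a sup--min formula for the generators and on a representation of the copulas as volumes. One of their assertions must be excepted: the formula for the upper envelope of an imprecise RMM copula can fail in every dimension $n\ge3$. We give a counterexample and prove a correct formula.}

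\section{Introduction}

Shock models with imprecisely known distributions entered copula theory with the bivariate study of Omladi\v{c} and \v{S}kulj \cite{OmSk}. Dol\v{z}an, Kokol Bukov\v{s}ek, Omladi\v{c} and \v{S}kulj \cite{DKOS} carried the theory over to any number of components. The aim of this note is a simpler proof of their main results, Theorems 9--12 of \cite{DKOS}. All numbering refers to the arXiv version of August 2020.

By Sklar's theorem \cite{Skla}, a joint distribution function is a copula evaluated at the marginals. In a shock model each lifetime is the maximum or the minimum of a shock of its own and a shock common to all components. Taking only maxima gives the copulas of Marshall \cite{Mars}, which go back to \cite{MaOl}. Mixing maxima and minima gives the maxmin copulas of Omladi\v{c} and Ru\v{z}i\'{c} \cite{OmRu}. Reflecting the coordinates that carry a minimum gives the RMM copulas of Ko\v{s}ir and Omladi\v{c} \cite{KoOm}. The multivariate versions are found in \cite{DuGiMa,DuOmOrRu,KKMO}.

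In the imprecise model the shocks are independent and the common shock has a fixed distribution. Each of the other distribution functions is only known to lie between two bounds, that is, in a $p$-box \cite{Fers}. One wants generators that respect these bounds, and the resulting bounds for joint distributions and copulas.

The proof in \cite{DKOS} takes from \cite{OmSk} two piecewise constructions of generators, two lemmas on their order, and the existence of extreme generators. It then treats the three families separately, using an inclusion--exclusion computation for the maxmin family and \cite[Theorem 14]{KKMO} for the RMM family. We replace all of this by two short lemmas and use no outside result. Lemma~\ref{lem:gen} writes the generator as a single supremum, from which its monotonicity can be read off. Lemma~\ref{lem:vol} views a generator as a nested family of rectangles indexed by area. The copula and the joint distribution are then the volume of one and the same set, and the bounds on the distribution are inclusions of sets.

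Both devices have antecedents. In logarithmic coordinates a generator is an increasing $1$-Lipschitz function, and our supremum is a variant of McShane's extension formula \cite{McSh}. The existence of such a function is, in essence, the fact that comonotone functions are increasing functions of their sum \cite[Chapter 4]{Denn}. Realizing such copulas by independent uniform variables and a common factor is also a known technique; see Liebscher \cite{Lieb} and, for shock models, \cite{DuGiMa,DuOmOrRu}. The order-preserving generators themselves are those of \cite{OmSk}. What we add is their closed form and the common argument for the three families.

One assertion of \cite{DKOS} cannot be proved. The second half of Theorem 12(ii) there says that the upper envelope of an imprecise RMM copula is attained by generators each of which equals its lower or its upper bound. This is true for $n=2$ but false in general for $n\ge3$. We disprove it and give the correct envelope. Everything else in the four theorems is proved in full.

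Section~\ref{sec:model} fixes the model. Sections~\ref{sec:gen} and~\ref{sec:vol} contain the two lemmas, and Section~\ref{sec:main} the theorem and the counterexample.

\section{Imprecise shock models revisited}\label{sec:model}

\subsection{Shocks and $p$-boxes}
Monotonicity is meant in the weak sense, and $r_+=\max\{r,0\}$. A \emph{distribution function} is an increasing map $F\colon[-\infty,\infty]\to[0,1]$ with $F(-\infty)=0$ and $F(\infty)=1$. No continuity is assumed. Its \emph{survival function} is $\widehat F=1-F$.

Fix $n\ge2$ and $1\le p\le n$, and put $T=\{1,\dots,p\}$, $S=\{p+1,\dots,n\}$. Throughout, $i$ ranges over $T$, $j$ over $S$, and $l$ over $T\cup S$. Let $X_1,\dots,X_n,Z$ be random variables on a finitely additive probability space, with distribution functions $F_1,\dots,F_n,F_Z$. They are independent in the sense that the product rule holds for the events that they lie in prescribed intervals $(x,y]$. The lifetimes
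\[
U_i=\max\{X_i,Z\},\qquad U_j=\min\{X_j,Z\}
\]
have distribution functions $G_l$. We study
\begin{align*}
H(\bx)&=P(U_l\le x_l\text{ for all }l),\\
H^\sigma(\bx)&=P(U_i\le x_i\text{ and }U_j>x_j\text{ for all }i,j).
\end{align*}
The two kinds of components can be handled together, since
\begin{equation}\label{eq:events}
\{U_i\le x\}=\{X_i\le x,\ Z\le x\},\qquad \{U_j>x\}=\{X_j>x,\ Z>x\}.
\end{equation}
Accordingly, set
\[
(a_i,b_i,G_i^\sigma)=(F_i,F_Z,G_i),\qquad
(a_j,b_j,G_j^\sigma)=(\widehat F_j,\widehat F_Z,\widehat G_j),
\]
so that $G_l^\sigma=a_lb_l$ by independence. We abbreviate $\bG(\bx)=(G_l(x_l))_l$ and $\bG^\sigma(\bx)=(G^\sigma_l(x_l))_l$.

Now fix $F_Z$ and distribution functions $\low F_l\le\up F_l$. Call $(F_1,\dots,F_n)$ \emph{admissible} if $\low F_l\le F_l\le\up F_l$ for all $l$. A bar under or over $a_l$, $G_l$, $G^\sigma_l$, $H$ or $H^\sigma$ denotes the pointwise infimum or supremum over admissible choices. Thus $\low a_i=\low F_i$, whereas $\low a_j=1-\up F_j$.

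\subsection{Generators}
Let $\Phi$ be the convex set of increasing maps $\psi\colon[0,1]\to[0,1]$ such that $\psi(0)=0$, $\psi(1)=1$, and $\psi^*(u)=\psi(u)/u$ is decreasing on $(0,1]$. Put $\psi^\dag(u)=u/\psi(u)$ for $u>0$ and $\psi^\dag(0)=0$. Then $\psi$ and $\psi^\dag$ are increasing maps into $[0,1]$, and
\[
\psi(u)\,\psi^\dag(u)=u .
\]
The generators used in \cite{DKOS} are obtained from $\psi_1,\dots,\psi_n\in\Phi$ by
\begin{equation}\label{eq:dict}
\varphi_i=\psi_i,\qquad \chi_j(v)=1-\psi_j(1-v),\qquad f_l(u)=\psi_l(u)-u.
\end{equation}
Conditions (P1)--(P3), (F1)--(F3) and (G1)--(G3) of that paper each restate $\psi_l\in\Phi$. Write $\bphi=(\varphi_1,\dots,\varphi_p,\chi_{p+1},\dots,\chi_n)$, $\bff=(f_1,\dots,f_n)$, $f_l^*(u)=f_l(u)/u$, and
\[
\chi_j^\dag(v)=1-\psi_j^\dag(1-v),\quad\text{which equals }\frac{v-\chi_j(v)}{1-\chi_j(v)}\text{ for }v<1 .
\]
We say that $\psi_l$, or its translation by \eqref{eq:dict}, is \emph{associated} with $a_l$ (or with $F_l$) if
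\begin{equation}\label{eq:assoc}
\psi_l(a_lb_l)=a_l\quad\text{wherever }a_lb_l>0 .
\end{equation}

\subsection{The three families of copulas}
For $\bu\in[0,1]^n$ let $d_i=\varphi_i^\dag(u_i)$ and $d_j=\chi_j^\dag(u_j)$. With an empty maximum read as $0$, the \emph{maxmin copula} is
\begin{equation}\label{eq:MM}
\CMM_{\bphi}(\bu)=\prod_{i}\varphi_i(u_i)\sum_{K\subseteq S}\Bigl(\min_{l\in T\cup K}d_l-\max_{j\in S\setminus K}d_j\Bigr)_+\prod_{j\in S\setminus K}\chi_j(u_j).
\end{equation}
For $p=n$ it reduces to \emph{Marshall's copula}
\begin{equation}\label{eq:M}
\CM_{\bphi}(\bu)=\Bigl(\min_i d_i\Bigr)\prod_i\varphi_i(u_i)=\min_i\Bigl(u_i\prod_{l\ne i}\varphi_l(u_l)\Bigr),
\end{equation}
so statements about $\CMM$ include Marshall's case. For $p<n$ the \emph{RMM copula} is
\begin{align}
\CR_{\bff}(\bu)&=\min_{i,j}\ \bigl(u_iu_j-f_i(u_i)f_j(u_j)\bigr)_+\prod_{l\ne i,j}\bigl(u_l+f_l(u_l)\bigr)\label{eq:RMM}\\
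&=\Bigl(\min_i\psi_i^\dag(u_i)+\min_j\psi_j^\dag(u_j)-1\Bigr)_+\prod_l\psi_l(u_l).\label{eq:RMM2}
\end{align}
The two forms agree because, with arguments suppressed,
\[
u_iu_j-f_if_j=u_i\psi_j+u_j\psi_i-\psi_i\psi_j=\psi_i\psi_j(\psi_i^\dag+\psi_j^\dag-1).
\]
Every statement about $\CR$ below assumes $p<n$.

\section{Order-preserving generators}\label{sec:gen}

Fix $l$ and drop it from the notation. Then $a$ and $b$ are both distribution functions or both survival functions. In the first case let $a^\circ(x)=a(x+)$, with $a^\circ(\infty)=1$. In the second let $a^\circ(x)=a(x-)$, with $a^\circ(-\infty)=1$. Reading $u/0$ as $\infty$, define $\psi_a(0)=0$ and
\begin{equation}\label{eq:supmin}
\psi_a(u)=\sup_{x\in[-\infty,\infty]}\ \min\Bigl\{a^\circ(x),\frac{u}{b(x)}\Bigr\},\qquad 0<u\le1 .
\end{equation}

\begin{lemma}\label{lem:gen}
The function $\psi_a$ belongs to $\Phi$ and is associated with $a$. For fixed $b$, $a\le a'$ implies $\psi_a\le\psi_{a'}$. Among the generators associated with $a$ there are a least and a greatest one.
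\end{lemma}

\begin{proof}
After the substitution $x\mapsto-x$, if needed, $a$ and $b$ are distribution functions. Each term of \eqref{eq:supmin} is at most $1$, increases with $u$ and with $a$, and decreases in $u$ when divided by $u$. The term at $x=\infty$ equals $u$. Hence $\psi_a\in\Phi$, and $\psi_a$ increases with $a$.

Let $u=a(y)b(y)>0$. A term with $x<y$ is at most $a^\circ(x)\le a(y)$. A term with $x\ge y$ is at most $u/b(y)=a(y)$, with equality at $x=y$. So $\psi_a(u)=a(y)$.

Finally, membership in $\Phi$ and condition \eqref{eq:assoc} pass to the pointwise infimum and supremum of any nonempty family.
\end{proof}

\noindent\textbf{Remark.} Formula \eqref{eq:supmin} gives the very generators used in \cite{OmSk,DKOS}. Indeed, let $a,b$ be distribution functions, $0<u<1$, and $(ab)(x_0-)\le u\le(ab)(x_0+)$. The terms with $x<x_0$ equal $a^\circ(x)$. Those with $x>x_0$ are at most $u/b(x_0+)$, which does not exceed the term at $x_0$. Therefore
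\[
\psi_a(u)=\max\bigl\{a(x_0-),\ \min\{a(x_0+),\,u/b(x_0)\}\bigr\},
\]
which is the piecewise definition (7) of \cite{DKOS}. For survival functions we get its mirror image (8), where $v_u$ is to be read with $F_Y(y_0+)$.

\section{Shock model copulas as volumes}\label{sec:vol}

Let $V_1,\dots,V_n,W$ be the coordinates on the cube $(0,1]^{n+1}$, and let $\lambda$ be Lebesgue measure. For $s,t\in[0,1]$ consider the \emph{rectangles}
\[
R_i(s,t)=\{V_i\le s,\ W\le t\},\qquad R_j(s,t)=\{V_j\le s,\ W>1-t\}.
\]
The set $R_l(s,t)$ grows with $s$ and $t$, has measure $st$, and is empty if $st=0$. A generator $\psi_l\in\Phi$ thus defines an increasing family
\[
Q_l(u)=R_l\bigl(\psi_l(u),\psi_l^\dag(u)\bigr)\quad\text{with}\quad\lambda(Q_l(u))=u .
\]

\begin{lemma}\label{lem:vol}
For any $\psi_1,\dots,\psi_n\in\Phi$ and any distribution functions $F_1,\dots,F_n,F_Z$ the following hold.
\begin{enumerate}[(i)]
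\item The functions $\CMM_{\bphi}$ and $\CR_{\bff}$ are copulas, and
\[
\CMM_{\bphi}(\bu)=\lambda\Bigl(\bigcap_iQ_i(u_i)\setminus\bigcup_jQ_j(1-u_j)\Bigr),\quad
\CR_{\bff}(\bu)=\lambda\Bigl(\bigcap_lQ_l(u_l)\Bigr).
\]
\item With $A_l=R_l(a_l(x_l),b_l(x_l))$,
\[
H(\bx)=\lambda\Bigl(\bigcap_iA_i\setminus\bigcup_jA_j\Bigr),\qquad H^\sigma(\bx)=\lambda\Bigl(\bigcap_lA_l\Bigr).
\]
\item If $\psi_l$ is associated with $a_l$, then $A_l=Q_l(G_l^\sigma(x_l))$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(i)} The set $\bigcap_lQ_l(u_l)$ is a box of volume \eqref{eq:RMM2}. Split the other set according to $K=\{j:W\le d_j\}$. The piece belonging to $K$ is the box
\begin{gather*}
V_i\le\varphi_i(u_i)\ \ (i\in T),\qquad V_j>1-\chi_j(u_j)\ \ (j\in S\setminus K),\\
\max_{j\in S\setminus K}d_j<W\le\min_{l\in T\cup K}d_l ,
\end{gather*}
and its volume is the corresponding term of \eqref{eq:MM}.

Both functions therefore have the form $\lambda(\bigcap_lN_l(u_l))$, where $N_l(u)$ increases with $u$ and has measure $u$. (In the maxmin case $N_j(u)$ is the complement of $Q_j(1-u)$.) Such a function is grounded, has uniform margins, and assigns to $\prod_l(u_l,v_l]$ the mass $\lambda(\bigcap_l(N_l(v_l)\setminus N_l(u_l)))\ge0$. So it is a copula.

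\emph{(ii)} Match the events
\[
\{X_i\le x_i\},\qquad\{X_j>x_j\},\qquad\{Z\le x_l\}
\]
with the respective sets
\[
\{V_i\le a_i(x_i)\},\qquad\{V_j\le a_j(x_j)\},\qquad\{W\le F_Z(x_l)\}.
\]
The points $x_l$ cut the line into intervals, and $Z$ falls into each of them with the probability that $W$ falls between the corresponding values of $F_Z$. By independence and finite additivity, matching Boolean combinations have equal probability. The events \eqref{eq:events} at $x=x_l$ are matched with the sets $A_l$, and both formulas follow.

\emph{(iii)} Let $u=a_l(x_l)b_l(x_l)$. If $u=0$, both sets are empty. Otherwise \eqref{eq:assoc} gives $\psi_l(u)=a_l(x_l)$, and hence $\psi_l^\dag(u)=b_l(x_l)$.
\end{proof}

\section{Multivariate imprecise Marshall's, maxmin and RMM copulas}\label{sec:main}

Using Lemma~\ref{lem:gen}, let $\low\psi_l$ be the least generator associated with $\low a_l$, and $\up\psi_l$ the greatest one associated with $\up a_l$. Translate them by \eqref{eq:dict}:
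\begin{gather*}
\low\varphi_i=\low\psi_i,\qquad \low\chi_j(v)=1-\up\psi_j(1-v),\qquad \low f_l(u)=\low\psi_l(u)-u,\\
\up\varphi_i=\up\psi_i,\qquad \up\chi_j(v)=1-\low\psi_j(1-v),\qquad \up f_l(u)=\up\psi_l(u)-u.
\end{gather*}
These are the extreme generators of \cite{DKOS}. The vectors $\low\bphi$, $\up\bphi$, $\low\bff$, $\up\bff$ are associated with the admissible choices $(\low F_l)_l$, $(\up F_l)_l$, $(\low a_l)_l$, $(\up a_l)_l$, respectively. The \emph{imprecise RMM copula} is the set $\mathcal C$ of all $\CR_{\bff}$ whose generators satisfy $\low\bff\le\bff\le\up\bff$. Let $\bff^{ij}$ be the vector with entries $\up f_i$ and $\up f_j$ in places $i$ and $j$, and $\low f_l$ in every other place.

\begin{theorem}[Properties of imprecise shock model copulas]\label{thm:main}
In the model of Section~\ref{sec:model}, let $(F_1,\dots,F_n)$ be admissible. In (iii)--(v), let $\bphi$ and $\bff$ be any generators associated with it.
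\begin{enumerate}[(i)]
\item The associated generators \eqref{eq:supmin} satisfy $\low\bphi\le\bphi\le\up\bphi$ and $\low\bff\le\bff\le\up\bff$.

\item $G_i=F_iF_Z$ and $\widehat G_j=\widehat F_j\widehat F_Z$. The bounds $\low G_l\le G_l\le\up G_l$ are obtained by inserting $\low F_l$ and $\up F_l$ in these formulas.

\item Wherever $G_i>0$, respectively $G_j<1$,
\begin{align*}
\varphi_i(G_i)&=F_i,&\varphi_i^\dag(G_i)&=F_Z,&f_i(G_i)&=F_i-G_i,\\
\chi_j(G_j)&=F_j,&\chi_j^\dag(G_j)&=F_Z,&f_j(\widehat G_j)&=\widehat F_j-\widehat G_j,
\end{align*}
and $\varphi_i^*(G_i)=1/F_Z$, $f_i^*(G_i)=\widehat F_Z/F_Z$, $f_j^*(\widehat G_j)=F_Z/\widehat F_Z$. In particular, $f_i^*(G_i)f_j^*(\widehat G_j)=1$ where both conditions hold. This applies also to the extreme generators with their own marginals, in any combination.

\item $H(\bx)=\CMM_{\bphi}(\bG(\bx))$, and for $p<n$
\[
H^\sigma(\bx)=\CR_{\bff}(\bG^\sigma(\bx))=\Bigl(F_Z(\min_ix_i)-F_Z(\max_jx_j)\Bigr)_+\prod_la_l(x_l).
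\]

\item The bounds of $H$ and $H^\sigma$ are attained by admissible choices, and
\begin{gather*}
\low H=\CMM_{\low\bphi}\circ\low\bG\ \le\ \CMM_{\bphi}\circ\bG\ \le\ \CMM_{\up\bphi}\circ\up\bG=\up H,\\
\low H^\sigma=\CR_{\low\bff}\circ\low\bG^\sigma\ \le\ \CR_{\bff}\circ\bG^\sigma\ \le\ \CR_{\up\bff}\circ\up\bG^\sigma=\up H^\sigma .
\end{gather*}

\item If $p=n$, then $\CM_{\low\bphi}\le\CM_{\bphi}\le\CM_{\up\bphi}$ for all generators with $\low\bphi\le\bphi\le\up\bphi$.

\item If $p<n$, then pointwise
\[
\inf\mathcal C=\min_{f_l\in\{\low f_l,\up f_l\}}\CR_{\bff}=\min_{i,j}\CR_{\bff^{ij}} .
\]
If moreover $n=2$, then $\inf\mathcal C=\CR_{\up\bff}$ and $\sup\mathcal C=\CR_{\low\bff}$.

\item If $p<n$ and $\bu\in(0,1]^n$, then $\sup\mathcal C$ is attained at $\bu$ and equals the maximum of
\[
M(s,t)=(s+t-1)_+\prod_i\min\Bigl\{\up\psi_i(u_i),\frac{u_i}{s}\Bigr\}\prod_j\min\Bigl\{\up\psi_j(u_j),\frac{u_j}{t}\Bigr\}
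\]
over $0\le s\le\min_i\low\psi_i^\dag(u_i)$ and $0\le t\le\min_j\low\psi_j^\dag(u_j)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i)} Lemma~\ref{lem:gen} gives $\low\psi_l\le\psi_{\low a_l}\le\psi_{a_l}\le\psi_{\up a_l}\le\up\psi_l$. Translate this by \eqref{eq:dict}.

\emph{(ii)} This is $G_l^\sigma=a_lb_l$, which makes $G_l$ increasing in $F_l$.

\emph{(iii)} Where $G^\sigma_l>0$, condition \eqref{eq:assoc} gives $\psi_l(G_l^\sigma)=a_l$ and $\psi_l^\dag(G_l^\sigma)=b_l$. The listed identities are translations of these two.

\emph{(iv)} Substitute part (iii) of Lemma~\ref{lem:vol} into part (ii) and compare with part (i). The last expression is the volume of the box $\bigcap_lA_l$.

\emph{(v)} The function $b_l$ is fixed, so $A_l$ grows with $a_l$. By Lemma~\ref{lem:vol}(ii), $H^\sigma$ increases with every $a_l$. Likewise $H$ increases with $a_i=F_i$ and decreases with $a_j=1-F_j$, so it increases with every $F_l$. Thus $H$ is extreme at $(\low F_l)_l$ and $(\up F_l)_l$, and $H^\sigma$ is extreme at $(\low a_l)_l$ and $(\up a_l)_l$. Apply (iv) to these four choices.

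\emph{(vi)} The last expression in \eqref{eq:M} increases with every $\varphi_l$.

\emph{(vii)} The $(i,j)$ term of \eqref{eq:RMM} decreases with $f_i$ and $f_j$ and increases with the other $f_l$. So for $\low\bff\le\bff\le\up\bff$ it is at least the $(i,j)$ term for $\bff^{ij}$, which is at least $\CR_{\bff^{ij}}(\bu)$. Hence every member of $\mathcal C$ dominates $\min_{i,j}\CR_{\bff^{ij}}$, and each $\CR_{\bff^{ij}}$ is itself a member. For $n=2$ there is a single term, and it decreases with both generators.

\emph{(viii)} Given a member of $\mathcal C$, put $s=\min_i\psi_i^\dag(u_i)$ and $t=\min_j\psi_j^\dag(u_j)$. This pair is in the stated range, and $\psi_i(u_i)\le u_i/s$, $\psi_j(u_j)\le u_j/t$. So $\CR_{\bff}(\bu)\le M(s,t)$ by \eqref{eq:RMM2}.

Conversely, let $(s,t)$ maximize the continuous function $M$ on that range. The $l$th minimum in $M(s,t)$ lies between $\low\psi_l(u_l)$ and $\up\psi_l(u_l)$. It is therefore the value at $u_l$ of a convex combination $\psi_l\in\Phi$ of these two generators. Then $\psi_i^\dag(u_i)\ge s$ and $\psi_j^\dag(u_j)\ge t$, so $\CR_{\bff}(\bu)\ge M(s,t)$ by \eqref{eq:RMM2}.
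\end{proof}

\noindent\textbf{Remark.} Theorem 10 of \cite{DKOS} (Marshall's copulas) is contained in (i)--(vi) with $p=n$, and Theorem 11 (maxmin copulas) in (i)--(v). Theorem 9 (bivariate RMM copulas) and Theorem 12 (multivariate RMM copulas) are contained in (i)--(v) and (vii), apart from the upper envelope in Theorem 12(ii) for $n\ge3$. The provisos in (iii) only keep the quotients defined; they are implicit in Theorems 11(v) and 12(vi) there.

According to \cite[Theorem 12(ii)]{DKOS}, $\sup\mathcal C$ equals the maximum of $\CR_{\bff}$ over all $\bff$ with $f_l\in\{\low f_l,\up f_l\}$, and also over a certain subset of these vectors. The following example refutes both formulas.

\medskip
\noindent\textbf{Example.} Take $n=3$ and $p=2$. On $[0,1]$ let
\[
F_Z(x)=\low F_3(x)=\up F_3(x)=x,\qquad \low F_i(x)=x^5,\quad\up F_i(x)=x\quad(i=1,2).
\]
If $F_i(x)=x^k$, then $G_i(x)=x^{k+1}$ takes every value in $[0,1]$, so the only associated generator is $\psi_i(u)=u^{k/(k+1)}$. In the same way $\psi_3(u)=\sqrt u$. At $\bu=(\frac1{64},\frac1{64},\frac{49}{64})$ formula \eqref{eq:RMM2} reads
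\[
\CR_{\bff}(\bu)=\tfrac78\,\psi_1(u_1)\psi_2(u_2)\Bigl(\min\{\psi_1^\dag(u_1),\psi_2^\dag(u_2)\}-\tfrac18\Bigr)_+ .
\]
For $k=1,2,5$ the pair $(\psi_i(u_i),\psi_i^\dag(u_i))$ equals $(\frac18,\frac18)$, $(\frac1{16},\frac14)$, $(\frac1{32},\frac12)$, respectively. If either of the first two generators is at its upper bound ($k=1$), the copula vanishes at $\bu$. If both are at their lower bound ($k=5$), its value is $21/2^{16}$. But the admissible choice $F_1(x)=F_2(x)=x^2$ gives a member of $\mathcal C$ with the larger value $28/2^{16}$.

The substitution $x\mapsto1-x$ interchanges the roles of $T$ and $S$, and further components can be added with $u_l=1$. So there are counterexamples for all $n\ge3$ and $1\le p<n$.

\section{Conclusion}

An associated generator recovers the two sides of a rectangle from its area. This observation accounts for the copula representations and the distribution bounds in all three families. It needs no continuity, and vanishing marginals simply correspond to empty rectangles.

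At the level of copulas the two envelopes of the RMM family behave differently. The lower one is a minimum of minima, so it is found among $p(n-p)$ copulas with extreme generators. The upper one is a maximum of minima. It may require intermediate generators, and Theorem~\ref{thm:main}(viii) reduces it to a maximization in two real variables. We have not treated an imprecise common shock, dependent shocks, or the envelopes of the multivariate maxmin copulas themselves.

\end{document}
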